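\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}

\title{Cyclic Homotopy Relaxation Makes Infinite-Width\\ Two-Layer Neural Networks Learn Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homotopy relaxation training runs gradient flow on a two-layer network while the parameter $s$ of the activation $(1-s)\Id+s\sigma$ changes from stage to stage. We study it for smooth $\sigma$ in the neural tangent kernel scaling, and show that its behavior at infinite width changes when the number $M$ of stages reaches the order of the width $m$. If $M=o(m)$, the algorithm is a kernel method, however long the stages last. If $s$ is cycled and $M$ is proportional to $m$, the neurons follow a deterministic transport equation whose velocity is a sum of Lie brackets. This limit learns features. For a class of targets that depend on a few hidden directions of a Gaussian input in $\R^d$, \emph{every} nonconstant periodic schedule, followed by one final stage, attains vanishing test error from $d^2\log d$ samples. With $o(m)$ stages, no polynomial number of samples suffices. The algorithm uses no noise, regularizer or layerwise training.
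\end{abstract}

\section{Introduction}

Neural networks (NNs) of large width $m$ are best understood when the output is scaled by $m^{-1/2}$. Gradient flow on the square loss then converges at a rate set by the neural tangent kernel (NTK), which stays fixed during training \cite{jacot,du,chizat}. A fixed kernel cannot adapt to the target. In dimension $d$ it needs about $d^j$ samples to learn a component of degree $j$, even if the target depends on one direction only \cite{ghorbani}.

Homotopy methods try to improve training by deforming the network \cite{chenhao}. Yang, Chen and Hao \cite{ych} proposed the homotopy relaxation training algorithm (HRTA), which uses the activation $\sigma_s=(1-s)\Id+s\sigma$ and changes $s\in[0,2]$ between stages. Their aim is that each change should leave the network with a better kernel. They analyze two stages for $\sigma=\mathrm{ReLU}$ by comparing the smallest eigenvalues of the two initial kernels, and leave the choice of the number of stages and of the parameters open. Convergence bounds for fixed leaky ReLUs are compared in \cite{guo}. In these analyses every stage is governed by a kernel that was already available at initialization. So the basic question remains: can changing the activation achieve something that none of the activations achieves alone?

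In this paper we show that it can, and we find the order in $m$ of the number of stages needed.
\begin{enumerate}
\item With $M$ stages of arbitrary length, the kernel of each activation changes by $O(M/m)$. For $M=o(m)$, HRTA is a kernel method (Theorem~\ref{thm:lazy}).
\item For a periodic schedule and $M$ proportional to $m$, HRTA has a different infinite-width limit, given by an explicit transport equation. This holds for arbitrary labels (Theorem~\ref{thm:limit}).
\item For a class of targets with hidden low-dimensional structure, every nonconstant periodic schedule makes this limit learn from $d^2\log d$ samples. With $o(m)$ stages the test error stays bounded below at every polynomial sample size (Theorem~\ref{thm:main}). The time in which the NTK fits the target drops from superpolynomial to polylogarithmic in $d$ (Corollary~\ref{cor:speed}).
\end{enumerate}
For example, neither $s=1$ nor $s=3/2$ moves the neurons at infinite width, but alternating the two does, and it moves them toward the hidden directions.

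The mechanism is as follows. Each change of $s$ creates a new residual, and fitting it moves every neuron by $O(m^{-1/2})$. Over a cycle these displacements cancel to first order. However, different components of the residual relax at different rates, so the outward and return paths differ. What remains is a displacement of order $1/m$, proportional to the enclosed area, and it accumulates over $m$ cycles.

That oscillating inputs produce motion along Lie brackets is classical in control theory \cite{kurzweil,sussmann}. Dherin \cite{dherin} found such a bracket in two successive gradient steps on different tasks, and proposed it as a cause of forgetting. Here the oscillation is the network's own response, and the drift is shown to be useful. Feature learning at infinite width is usually obtained by changing the scaling \cite{mei,yanghu}. Closer to our setting are the slow drifts caused by label noise \cite{blanc,liwang,zhang26} and weight decay \cite{lyu}, which can also end the kernel regime. Those come from a noise covariance or a penalty, and neither is present here. The use of the mean Hessian of the target to find hidden directions from about $d^2$ samples is due to Damian, Lee and Soltanolkotabi \cite{damian}, who train layer by layer. Exponential growth of an overlap of size $d^{-1/2}$ is familiar from \cite{benarous}, where online SGD on a single neuron needs only a nearly linear number of samples. Our contribution concerns what a schedule can do in the NTK scaling, and we do not claim that the exponent $2$ is optimal.

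Our setting differs from that of \cite{ych} in two ways. The activation is smooth, so softplus at any fixed temperature and GELU are covered but exact ReLU is not. The Gaussian initialization is truncated and antisymmetric. The width tends to infinity before the dimension does, and we give no polynomial bound on it.

Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:conv} contains the analysis, and Section~\ref{sec:ex} gives examples. Two standard probabilistic estimates are proved in the appendices.

\section{Cyclic Homotopy Relaxation Training Algorithm}\label{sec:alg}

Consider data $(x_i,y_i)\in\R^d\times\R$, $i\le n$. Let $P_n$ be the empirical measure of the inputs. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L^2(P_n)$, and regard $y$ as an element of this space. Put $\nu=\sigma-\Id$, so that $\sigma_s=\Id+s\nu$. With neurons $\theta_k=(a_k,\omega_k)\in\R\times\R^d$, the network and its loss are
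\[
\phi_s(x;\theta)=\frac1{\sqrt m}\sum_{k=1}^m a_k\sigma_s(\omega_k\cdot x),\qquad
\mathcal R_s(\theta)=\frac12\|y-\phi_s(\cdot;\theta)\|_n^2 .
\]
A \emph{schedule} is a piecewise constant function $s(t)$ with values in $(0,2]$ and finitely many jumps in bounded time. Its maximal intervals of constancy are the \emph{stages}. HRTA is the flow
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla\mathcal R_{s(t)}(\theta).
\end{equation}
A schedule is \emph{$\zeta$-admissible} if its values, the sizes of its jumps and the lengths of its stages are all at least $\zeta>0$. Stages may be arbitrarily long. The schedules $s_{p+1}=s_p+\zeta$ of \cite{ych} are of this kind, after decreasing $\zeta$ if necessary.

\begin{assumption}\label{as:basic}
(i) The function $\sigma$ is real analytic and not a polynomial, and $\sigma',\sigma'',\sigma'''$ are bounded.

(ii) The inputs are nonzero, pairwise nonparallel, and span $\R^d$.

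(iii) Let $\mu_0$ be $N(0,I_{d+1})$ conditioned on the ball of radius $2\sqrt d$. The width is even, the $\theta_k(0)$ with $k\le m/2$ are independent with law $\mu_0$, and $\theta_{k+m/2}(0)=\iota\theta_k(0)$, where $\iota(a,\omega)=(-a,\omega)$.
\end{assumption}

Part (iii) is the antisymmetric initialization of \cite{chizat,zhang20}, which makes the initial output zero.

\begin{algorithm}[h]
\caption{Cyclic HRTA}\label{alg}
\KwIn{the data, a nonconstant $T$-periodic schedule $s(\cdot)$, and numbers $\tau_*,s_*,T_*>0$, none of which depends on $m$.}
Run \eqref{eq:flow} with the schedule $s(\cdot)$ until time $t_*=T\lfloor m\tau_*/T\rfloor$\;
Run \eqref{eq:flow} with $s=s_*$ for a further time $T_*$\;
\KwOut{$\phi_{s_*}(\cdot;\theta(t_*+T_*))$.}
\end{algorithm}

\begin{remark}
The schedule of Algorithm~\ref{alg} is $\zeta$-admissible with $\zeta$ independent of $m$, and has $\Theta(m)$ stages. If $\sigma(t)-\sigma(-t)=t$, then $\sigma_s(t)=\sigma(t)-(1-s)\sigma(-t)$. The output is then a $\sigma$-network of width $2m$, as observed for ReLU in \cite{ych}.
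\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Subsections~\ref{sub:kernel}--\ref{sub:limit} derive the two infinite-width limits for fixed data. Subsection~\ref{sub:feat} analyzes the second limit in high dimension. Subsection~\ref{sub:main} combines these results.

\subsection{Preliminaries}

\textbf{1.} We put $\epsilon=m^{-1/2}$. The symbols $O_P$ and $o_P$ refer to probability as $m\to\infty$. Through Subsection~\ref{sub:limit}, constants $c,C>0$ may depend on the data, on $\sigma$, and on $\zeta$ or the periodic schedule and $\tau_*$, but not on $m$.

\textbf{2.} For a $T$-periodic function $F$, let $\overline F$ be its time average and $\cI F$ the primitive of $F-\overline F$ with average zero. Norms and inner products of periodic functions include the time average. The operator $\cI$ is skew-adjoint, and $\sup_t|\cI F|\le C\,\overline{|F|}$.

\begin{lemma}\label{lem:res}
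Let $Q$ be an orthogonal projection and $\cK$ a bounded skew-adjoint operator on a Hilbert space. Then $1+Q\cK$ has an inverse of norm at most $2+\|\cK\|$. The solution of $r+Q\cK r=Qy$ satisfies $Qr=r$ and $\|r\|\le\|y\|$.
\end{lemma}
\begin{proof}
The equation $r+Q\cK r=b$ is equivalent to $(1-Q)r=(1-Q)b$ together with $(1+Q\cK Q)Qr=Qb-Q\cK(1-Q)b$. Since $Q\cK Q$ is skew-adjoint, $1+Q\cK Q$ has an inverse of norm at most one.
\end{proof}

\subsection{Gradient descent kernel}\label{sub:kernel}

To treat all values of $s$ together, we record the linear and nonlinear parts of the output separately. On $\mathcal E=\R^d\times L^2(P_n)$ define
\[
\Psi(a,\omega)=a\,\big(\omega,\ x\mapsto\nu(\omega\cdot x)\big),\qquad
\Psi_\xi=\langle\xi,\Psi\rangle,\qquad B_s(\ell,F)=\ell\cdot x+sF .
\]
With $Z=\epsilon\sum_k\Psi(\theta_k)$ we have $\phi_s=B_sZ$ on the sample, and $Z(0)=0$. For a measure $\mu$ on neurons, define the Gram operator $G_\mu$ on $\mathcal E$ by
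\[
\langle\xi,G_\mu\tilde\xi\rangle=\int\nabla\Psi_\xi\cdot\nabla\Psi_{\tilde\xi}\,\dd\mu .
\]
Let $G(t)$ be the Gram operator of the empirical measure of the neurons. Then \eqref{eq:flow} becomes
\begin{equation}\label{eq:dyn}
\dot\theta_k=\epsilon\nabla\Psi_\rho(\theta_k),\qquad \dot Z=G\rho,\qquad \rho=B_s^*r,\qquad r=y-B_sZ .
\end{equation}
The usual NTK matrix of $\sigma_s$ is $B_sGB_s^*$.

\begin{lemma}\label{lem:pos}
If $\mu$ has compact support with nonempty interior, then $G_\mu$ is positive definite.
\end{lemma}
\begin{proof}
Suppose $\langle\xi,G_\mu\xi\rangle=0$, where $\xi=(\ell,F)$. Then $\partial_a\Psi_\xi=\ell\cdot\omega+\frac1n\sum_iF(x_i)\nu(\omega\cdot x_i)$ vanishes on an open set, hence everywhere. Fix $i$. For each $j\ne i$, differentiate in a direction orthogonal to $x_j$ but not to $x_i$. Then differentiate twice along $x_i$. This gives $F(x_i)\nu^{(n+1)}\equiv0$. So $F=0$, and then $\ell=0$.
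\end{proof}

For positive definite $G$, put $|Z|_G^2=\langle Z,G^{-1}Z\rangle$.

\begin{lemma}\label{lem:contr}
Let $G$ range over a compact set of positive definite operators. In the norm $|\cdot|_G$, each $e^{-tGB_s^*B_s}$ with $t\ge0$ has norm at most $1$. If $s,\tilde s\in[\zeta,2]$, $|s-\tilde s|\ge\zeta$ and $t,\tilde t\ge\zeta$, then $e^{-\tilde tGB_{\tilde s}^*B_{\tilde s}}e^{-tGB_s^*B_s}$ has norm at most $1-c$.
\end{lemma}
\begin{proof}
For this norm $GB_s^*B_s$ is self-adjoint and nonnegative, with kernel $\ker B_s$. This proves the first claim and reduces the second to $t=\tilde t=\zeta$. A vector whose norm is preserved by the product lies in $\ker B_s\cap\ker B_{\tilde s}$, which is zero because the inputs span $\R^d$. Compactness gives a uniform $c$.
\end{proof}

The initialization provides a cancellation of the type that underlies the $1/m$ estimates of \cite{huang}. For $k\le m/2$ put $\theta_k^+=\theta_k$ and $\theta_k^-=\iota\theta_{k+m/2}$, and let $D=\max_k|\theta_k^+-\theta_k^-|$. Since $\Psi\circ\iota=-\Psi$,
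\begin{equation}\label{eq:pm}
\dot\theta_k^\pm=\pm\epsilon\nabla\Psi_\rho(\theta_k^\pm),\qquad\theta_k^+(0)=\theta_k^-(0).
\end{equation}
Suppose $F\circ\iota=F$ and the neurons lie in a fixed ball. Summing over pairs gives
\begin{equation}\label{eq:parity}
\Big|\frac{\dd}{\dd t}\frac1m\sum_kF(\theta_k)\Big|\le C\|F\|_{C^2}\,\epsilon D|\rho|,
\qquad\text{and in particular}\qquad \|\dot G\|\le C\epsilon D|\rho|,
\end{equation}
where the $C^2$ norm is taken on that ball.

\subsection{Convergence with $o(m)$ stages}

\begin{theorem}\label{thm:lazy}
Suppose Assumption~\ref{as:basic} holds, and fix $\zeta>0$. There is a space $\cW$ of functions on $\R^d$, of dimension at most $n+2d$ and determined by the inputs and the initialization alone, such that the following holds with probability tending to one. For every $\zeta$-admissible schedule with $M\le cm$ stages and every $t$,
\[
\max_k|\theta_k(t)-\theta_k(0)|\le C\Big(\frac1{\sqrt m}+\frac Mm\Big),\qquad\|G(t)-G(0)\|\le C\frac Mm,
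\]
and some $F\in\cW$ satisfies $|\phi_{s(t)}(x;\theta(t))-F(x)|\le C(1+|x|)^3M/m$ for all $x$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pos} and the law of large numbers, we may assume $G^0:=G(0)\succeq\frac12G_{\mu_0}\succ0$. Put $\xi(t)=\int_0^t\rho$. We work up to the first time at which
\[
\max_k|\theta_k-\theta_k(0)|=1,\qquad\text{or}\qquad\|G-G^0\|=\delta_0,\qquad\text{or}\qquad|\xi|=R .
\]
The constants below do not depend on $R$ or on the small number $\delta_0$.

\emph{Step 1: the outputs stay bounded.} During a stage starting at $t_p$, we have $\dot r=-B_sGB_s^*r$ and $B_sGB_s^*\succeq c$. Hence the integral of $|\rho|$ over the stage is at most $C(1+|Z(t_p)|)$. With $Z_s=(0,y/s)$,
\[
\frac{\dd}{\dd t}(Z-Z_s)=-G^0B_s^*B_s(Z-Z_s)+(G-G^0)\rho .
\]
Therefore $Z(t)=e^{-(t-t_p)G^0B_s^*B_s}Z(t_p)+O(1+\delta_0|Z(t_p)|)$. Over two stages, Lemma~\ref{lem:contr} gives
\[
|Z(t_{p+2})|_{G^0}\le(1-c+C\delta_0)|Z(t_p)|_{G^0}+C .
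\]
Fix $\delta_0$ small. Then $|Z|\le C$ and $\int|\rho|\le CM$.

\emph{Step 2: removal of the first-order motion.} By \eqref{eq:pm},
\[
\frac{\dd}{\dd t}\big(\theta_k^\pm\mp\epsilon\nabla\Psi_\xi(\theta_k^\pm)\big)=-\epsilon^2\,\nabla^2\Psi_\xi(\theta_k^\pm)\,\nabla\Psi_\rho(\theta_k^\pm).
\]
Thus $|\theta_k^\pm-\theta_k(0)|\le CR(\epsilon+M/m)$. The right side is the same vector field for both signs, so $\sup D\le CR\epsilon+CR(M/m)\sup D$. If $RM/m$ is small, then $D\le CR\epsilon$, and \eqref{eq:parity} gives $\int\|\dot G\|\le CRM/m$.

\emph{Step 3: closing the argument.} Integration by parts gives $Z=G\xi-\int_0^t\dot G\xi$, so $|\xi|\le C_1+CR^2M/m$. Take $R=C_1+1$ and then $M/m$ small. For large $m$ none of the three thresholds is reached, and the first two bounds follow.

\emph{Step 4: test points.} Let $F_x(a,\omega)=a\nu(\omega\cdot x)$, and define $K_x(t)\in\mathcal E$ by
\[
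\langle K_x,\tilde\xi\rangle=\frac1m\sum_k\nabla F_x(\theta_k)\cdot\nabla\Psi_{\tilde\xi}(\theta_k).
\]
Then $\epsilon\sum_kF_x(\theta_k)=\int_0^t\langle K_x,\rho\rangle$. By \eqref{eq:parity}, $\int|\dot K_x|\le C(1+|x|)^3M/m$. Another integration by parts gives
\[
\epsilon\sum_kF_x(\theta_k(t))=\langle K_x(0),\xi(t)\rangle+O\big((1+|x|)^3M/m\big).
\]
Take for $\cW$ the span of the linear functions and the $n+d$ coordinates of $x\mapsto K_x(0)$.
\end{proof}

\subsection{Convergence with $\Theta(m)$ stages}\label{sub:limit}

Fix a nonconstant $T$-periodic schedule. We first find the periodic response of the network when its Gram operator is frozen at some $G\succeq0$. On periodic functions with values in $L^2(P_n)$, let $Q_n$ be the orthogonal projection onto the complement of $\{t\mapsto B_{s(t)}Z:Z\in\mathcal E\}$. The operator $\cK_G=B_sG\cI B_s^*$ is skew-adjoint. Define $r_G$ and $\rho_G$ by
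\begin{equation}\label{eq:resp}
r_G+Q_n\cK_Gr_G=Q_ny,\qquad\rho_G=B_s^*r_G .
\end{equation}
By Lemma~\ref{lem:res}, $r_G$ is smooth in $G$ and $\|r_G\|_n\le\|y\|_n$. Also $Q_nr_G=r_G$, which means $\overline{\rho_G}=0$.

By \eqref{eq:resp}, $y-r_G-\cK_Gr_G=B_sZ^0$ for a constant $Z^0\in\mathcal E$, which is unique because $s$ takes two different values. The function $Z_G=Z^0+G\cI\rho_G$ is periodic, is smooth in $G$, and satisfies
\[
\dot Z_G=G\rho_G,\qquad r_G=y-B_sZ_G .
\]
So it is a periodic solution of the frozen output equation in \eqref{eq:dyn}.

Put $h(t,\omega)=\langle r_G(t),\sigma_{s(t)}(\omega\cdot x)\rangle_n$ and $H=\cI h$. Then $\Psi_{\rho_G}=ah$. Define
\begin{equation}\label{eq:V}
V_G(a,\omega)=\overline{\nabla^2\Psi_{\rho_G}\nabla\Psi_{\cI\rho_G}}
=\Big(0,\ \overline{H\,\nabla h}+a^2\,\overline{\nabla^2h\,\nabla H}\Big).
\end{equation}
The first coordinate is $a\,\overline{\nabla h\cdot\nabla H}$, which vanishes because $\cI$ is skew-adjoint. In an orthonormal basis of $\mathcal E$,
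\[
V_G=\frac12\sum_{i,j}\overline{(\cI\rho_G)_i(\rho_G)_j}\;[\nabla\Psi_i,\nabla\Psi_j].
\]
The weights are proportional to the signed areas enclosed by the loop $\cI\rho_G$.

\begin{theorem}\label{thm:limit}
Suppose Assumption~\ref{as:basic} holds. The equation
\begin{equation}\label{eq:limit}
\partial_\tau\Theta_\tau=V_{G_{\mu_\tau}}\circ\Theta_\tau,\qquad\Theta_0=\Id,\qquad\mu_\tau=(\Theta_\tau)_\#\mu_0,
\end{equation}
has a unique global solution in the continuous maps on the support of $\mu_0$. For every $\tau_*>0$, the flow \eqref{eq:flow} with the periodic schedule satisfies
\[
\sup_{t\le m\tau_*}\ \max_k\big|\theta_k(t)-\Theta_{t/m}(\theta_k(0))\big|=O_P(m^{-1/2}).
\]
\end{theorem}
\begin{proof}
The right side of \eqref{eq:limit} is locally Lipschitz in $\Theta$ for the supremum norm. The coordinate $a$ is conserved, and $|V_G|\le C(1+|\omega|)$ uniformly in $G$. This gives global existence and uniqueness. Each $\Theta_\tau$ is the restriction of a diffeomorphism and commutes with $\iota$. By Lemma~\ref{lem:pos}, the $G_{\mu_\tau}$ with $\tau\le\tau_*+1$ form a compact set of positive definite operators.

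Let $\widehat G_\tau$ be the Gram operator of the points $\Theta_\tau(\theta_k(0))$, and put $\eta_m=\sup_{\tau\le\tau_*+1}\|\widehat G_\tau-G_{\mu_\tau}\|$. This difference and its $\tau$-derivative are averages of $m/2$ independent, bounded, centered terms. Bounding the supremum by the initial value plus the integral of the derivative gives $\eta_m=O_P(\epsilon)$.

Put $G^j=G(jT)$ and
\[
A_j=\epsilon+\eta_m+\max_{k,\pm}\big|\theta_k^\pm(jT)-\Theta_{jT/m}(\theta_k(0))\big|,\qquad
E_j=|Z(jT)-Z_{G^j}(0)|_{G^j}.
\]
Suppose that $jT\le m\tau_*$, that $A_j$ is below a small constant, and that $E_j\le E_0+1$. Then $\|G^j-G_{\mu_{jT/m}}\|\le CA_j$, so Lemma~\ref{lem:contr} applies to $G^j$. During the next period $\rho$ is bounded, each neuron moves by $O(\epsilon)$, and $D\le CA_j$. By \eqref{eq:parity}, $\|G-G^j\|\le C\epsilon A_j$. Now
\[
\frac{\dd}{\dd t}(Z-Z_{G^j})=-G^jB_s^*B_s(Z-Z_{G^j})+(G-G^j)\rho .
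\]
A period contains at least one jump of $s$. Hence, during this period,
\begin{equation}\label{eq:E}
|\rho-\rho_{G^j}|\le C(E_j+\epsilon A_j),\qquad E_{j+1}\le(1-c)E_j+C\epsilon A_j .
\end{equation}
The last term also covers the change from $G^j$ to $G^{j+1}$ in the definition of $E_{j+1}$.

Expand \eqref{eq:pm} to second order, with all derivatives of $\Psi$ evaluated at $\theta_k^\pm(jT)$. The increment of $\theta_k^\pm$ over the period is
\[
\pm\epsilon\int_{jT}^{(j+1)T}\nabla\Psi_{\rho(t)}\,\dd t
+\epsilon^2\int_{jT}^{(j+1)T}\!\!\int_{jT}^t\nabla^2\Psi_{\rho(t)}\nabla\Psi_{\rho(\tilde t)}\,\dd\tilde t\,\dd t+O(\epsilon^3).
\]
Replacing $\rho$ by $\rho_{G^j}$ costs $O(\epsilon E_j+\epsilon^2A_j)$. Since $\overline{\rho_{G^j}}=0$, the first term then vanishes and the second equals $\epsilon^2TV_{G^j}$. Comparison with \eqref{eq:limit} gives
\begin{equation}\label{eq:A}
A_{j+1}\le(1+C\epsilon^2)A_j+C\epsilon E_j .
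\end{equation}
By \eqref{eq:E} and \eqref{eq:A}, the quantity $A_j+(C/c)\epsilon E_j$ grows by a factor of at most $1+O(\epsilon^2)$ per period. There are $O(\epsilon^{-2})$ periods and $E_0\le C$, so $A_j\le C(\epsilon+\eta_m)$. Then \eqref{eq:E} gives $E_j\le E_0+O(\epsilon)$. With probability tending to one, these bounds close the induction. Inside a period the neurons move by $O(\epsilon)$, which finishes the proof.
\end{proof}

\subsection{Feature learning during the periodic stages}\label{sub:feat}

We now study \eqref{eq:limit} in high dimension. Let $N$ be a standard normal variable and $\mathrm{He}_j$ the monic Hermite polynomials. Put
\[
b_j(\varrho)=\varrho^{-j}\,\mathbb E[\sigma(\varrho N)\mathrm{He}_j(N)],\qquad b_j=b_j(1).
\]
We write $X=\sqrt d\,x$, let $P$ denote expectation over $X\sim N(0,I_d)$, and let $\|\cdot\|$ be the norm of $L^2(P)$.

\begin{assumption}\label{as:target}
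Parts (i) and (iii) of Assumption~\ref{as:basic} hold. The $X_i$ are independent with law $N(0,I_d)$, and the labels are the values of
\[
f=g(Y),\qquad Y=U^{\mathrm T}X .
\]
Here $U\in\R^{d\times q}$ has orthonormal columns, and $g:\R^q\to\R$ is a fixed bounded measurable function with
\[
P[g(Y)]=g_0,\qquad P[g(Y)(YY^{\mathrm T}-I_q)]=g_2I_q,\qquad g_0g_2b_0b_2>0 .
\]
Moreover, one of the following holds:
\begin{enumerate}
\item[(A)] $b_j\ne0$ for all $j$;
\item[(B)] $b_j\ne0$ for all even $j$, the function $\sigma(t)-\sigma(-t)$ is linear, and $g$ is even.
\end{enumerate}
\end{assumption}

Part (ii) of Assumption~\ref{as:basic} then holds almost surely when $n\ge d\ge2$. For $q=1$ the requirement that the matrix be a multiple of $I_q$ is empty. In this subsection constants depend only on $\sigma$, $g$ and the schedule, $d$ is large, and $n\ge d^2\log d$.

\paragraph{The sample.}
Let $\mathcal F$ consist of the functions $f$, $v\cdot X$, $\sigma(w\cdot X)$ and $\sigma'(w\cdot X)\,v\cdot X$, with $|v|\le1$ and $|w|\le2$. A \emph{mixture of mass $A$} is an integral of elements of $\mathcal F$ against a signed measure of total variation at most $A$. By Lemma~\ref{lem:conc}, with probability tending to one as $d\to\infty$,
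\begin{equation}\label{eq:conc}
\sup_{|v|\le1}P_n(v\cdot X)^4\le C,\qquad|(P_n-P)[F_1F_2]|\le CA_1A_2d^{-1/2}
\end{equation}
for all mixtures $F_1,F_2$ of masses $A_1,A_2$. We fix such a sample.

\paragraph{The growth rate.}
On scalar periodic functions, let $\sQ_s$ and $\sQ_{1,s}$ be the orthogonal projections onto the complements of $\{s\}$ and $\{1,s\}$. Put $p=\sQ_s1$, which is nonzero because $s$ is not constant. Using Lemma~\ref{lem:res}, define $\kappa(t)$, $H^0(t)$ and $\Lambda$ by
\begin{equation}\label{eq:kappa}
\kappa+b_0^2\,\sQ_s\big(s\,\cI(s\kappa)\big)=p,\qquad H^0=g_0b_0\,\cI(s\kappa),\qquad\Lambda=g_2b_2\,\overline{spH^0}.
\end{equation}
The next lemma is the reason that every nonconstant schedule works.

\begin{lemma}\label{lem:rate}
$\Lambda>0$.
\end{lemma}
\begin{proof}
Multiply the first equation in \eqref{eq:kappa} by $s\,\cI(s\kappa)$ and average. The first term drops out, so
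\[
\Lambda=g_0g_2b_0b_2\cdot b_0^2\,\big\|\sQ_s(s\,\cI(s\kappa))\big\|^2 .
\]
If this is zero, then $\cI(s\kappa)$ is constant because $s>0$, and hence it is zero. Then $s\kappa=\overline{s\kappa}=0$, and \eqref{eq:kappa} gives $p=0$, a contradiction.
\end{proof}

\paragraph{Rescaling.}
Put $w=\omega/\sqrt d$ and $u=\tau/d$. We follow \eqref{eq:limit} up to
\begin{equation}\label{eq:stop}
u_*=\Lambda^{-1}\log\frac{\sqrt d}{\log^3d},\qquad\tau_*=d\,u_* .
\end{equation}
For a periodic function $r(t,X)$, let $h[r](t,w)=P[r(t)\sigma_{s(t)}(w\cdot X)]$ and $H[r]=\cI h[r]$. Define $h_n[r]$ and $H_n[r]$ in the same way with $P_n$. Gradients are now taken in $w$. Let $r_n$ and $\cK_n$ be the response and the operator in \eqref{eq:resp} for $G=G_{\mu_\tau}$. Then
\begin{align}
\partial_uw&=\overline{H_n[r_n]\,\nabla h_n[r_n]}+\frac{a^2}d\,\overline{\nabla^2h_n[r_n]\,\nabla H_n[r_n]},\label{eq:w}\\
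\cK_nr&=\int\Big(H_n[r]\,\sigma_s(w\cdot X)+\frac{a^2}d\,\sigma_s'(w\cdot X)\,X\cdot\nabla H_n[r]\Big)\dd\mu_\tau .\label{eq:Kn}
\end{align}
Also $Q_n=\sQ_s(1-\Pi_n)+\sQ_{1,s}\Pi_n$, where $\Pi_n$ is the projection onto linear functions in $L^2(P_n)$. By \eqref{eq:conc}, at each time $t$,
\begin{equation}\label{eq:hb}
\frac{|h_n[r]|}{1+|w|}+|\nabla h_n[r]|+\|\nabla^2h_n[r]\|\le C\|r(t)\|_n .
\end{equation}
Since $a^2\le4d$, it follows that $|\partial_uw|\le C(1+|w|)$. So $|w|\le d^C$ for all neurons and all $u\le u_*$.

We label neurons by their initial values and single out the typical ones:
\[
\cG=\big\{(a,\omega_0):\ |a|,\ |U^{\mathrm T}\omega_0|,\ \big||\omega_0|-\sqrt d\big|\le\log d\big\}.
\]
Gaussian concentration gives $\mu_0(\cG^c)\le Ce^{-c\log^2d}$. Hence
\begin{equation}\label{eq:bad}
\int_{\cG^c}(1+|w|)^2\,\dd\mu_0\le d^{-4}\qquad(u\le u_*).
\end{equation}
Let $\E$ denote the average under $\mu_0$ conditioned on $\cG$.

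\paragraph{The population response.}
Let $\Pi$ be the projection onto linear functions in $L^2(P)$. Define
\begin{equation}\label{eq:pop}
Q=\sQ_s(1-\Pi)+\sQ_{1,s}\Pi,\qquad\cK r=\E\big[H[r]\,\sigma_s(w\cdot X)\big].
\end{equation}
The operator $\cK$ is skew-adjoint. Until the end of the subsection, $r$ denotes the solution of $r+Q\cK r=Qf$, and $h=h[r]$, $H=H[r]$.

\begin{proposition}\label{prop:pop}
If $u\le u_*$ and $|w|\le2$ on $\cG$ at time $u$, then $\partial_uw=\overline{H\nabla h}+O(d^{-1/2})$ on $\cG$.
\end{proposition}
\begin{proof}
Since $\|r\|\le\|f\|$, the function $H$ is bounded on $\cG$. Thus $f-\cK r$ and $r=Q(f-\cK r)$ are, at each $t$, mixtures of bounded mass. By \eqref{eq:conc}, $h_n[r]-h$ and its gradient are $O(d^{-1/2})$ for $|w|\le2$.

For a mixture $F$ of bounded mass, $\Pi_nF=X^{\mathrm T}(P_nXX^{\mathrm T})^{-1}P_n[XF]$, so $\|(\Pi_n-\Pi)F\|_n=O(d^{-1/2})$. In \eqref{eq:Kn}, the term with $a^2/d$ and the neurons outside $\cG$ contribute $O(1/d)$. Together these estimates give
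\[
\|r+Q_n\cK_nr-Q_nf\|_n\le Cd^{-1/2}.
\]
By \eqref{eq:hb} and \eqref{eq:bad}, $\|\cK_n\|\le C$. So Lemma~\ref{lem:res} yields $\|r_n-r\|_n\le Cd^{-1/2}$. Insert this in \eqref{eq:w} and use \eqref{eq:hb}. The second term of \eqref{eq:w} is $O(\log^2d/d)$ on $\cG$.
\end{proof}

Let $w^\perp$ denote the part of $w$ orthogonal to the columns of $U$. Let $\hat w_0$ be the unit vector in the direction of the initial $w^\perp$. Decompose each neuron orthogonally as
\[
w=Uz+w^\perp,\qquad w^\perp=\lambda\hat w_0+e .
\]
The configuration is \emph{$(\alpha,\gamma)$-regular} if $d^{-1/2}\le\gamma\le\alpha\le1/10$ and, on $\cG$,
\[
|z|\le\alpha,\qquad|\lambda-1|\le\alpha,\qquad|e|\le\gamma .
\]
We write $\beta_s(\varrho)=1-s+sb_1(\varrho)$ and $\beta_s=\beta_s(1)$.

\begin{lemma}\label{lem:mix}
In a regular configuration, let $\psi$ be a bounded function on $\cG$, let $s\in[0,2]$, and put $F=\E[\psi\,\sigma_s(w\cdot X)]$.
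\begin{enumerate}
\item[(a)] $|\E[\psi w^\perp]|+\|F-P[F\,|\,Y]\|\le C\gamma\sup|\psi|$.
\item[(b)] If $\psi=\psi_0+O(\alpha)$ for a constant $\psi_0=O(1)$, then
\[
F=F_0+\psi_0\beta_s\,(\E w)\cdot X+F_1(Y)+F_2,
\]
where $F_0=sb_0\psi_0+O(\alpha)$ is a constant, $\|F_1\|\le C\alpha^2$, and $\|F_2\|\le C(\alpha\gamma+d^{-1/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, $\E[\hat w_0\hat w_0^{\mathrm T}]=(I_d-UU^{\mathrm T})/(d-q)$. This gives the first bound in (a) by Cauchy--Schwarz. Since $w^\perp w^{\perp\mathrm T}\preceq2\lambda^2\hat w_0\hat w_0^{\mathrm T}+2ee^{\mathrm T}$, it also gives
\[
\|\E[w^\perp w^{\perp\mathrm T}]\|_F\le C(d^{-1/2}+\gamma^2).
\]
Conditionally on $Y$, expand in Hermite polynomials of $w^\perp\cdot X/|w^\perp|$:
\[
\sigma_s(w\cdot X)=S_0+S_1\,w^\perp\cdot X+S_2,\qquad
S_0=P[\sigma_s(w\cdot X)\,|\,Y],\quad S_1=P[\sigma_s'(w\cdot X)\,|\,Y].
\]
The remainder $S_2$ contains only degrees at least two. For two neurons, therefore, $|P[S_2(w)S_2(\tilde w)]|\le C(w^\perp\cdot\tilde w^\perp)^2$. Averaging over both gives
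\[
\|\E[\psi S_2]\|\le C(d^{-1/2}+\gamma^2)\sup|\psi| .
\]
For fixed $Y$, apply the first bound in (a) to $\psi S_1$. This completes (a).

Taylor's formula gives
\[
S_0=sb_0(|w^\perp|)+\beta_s\,z\cdot Y+O\big(\alpha^2(1+|Y|^2)\big),\qquad S_1=\beta_s+O\big(\alpha(1+|Y|)\big).
\]
The first expansion produces $F_0$, $F_1$ and the part of $\E w$ along $U$. For the second, apply the first bound in (a) to $\psi S_1-\psi_0\beta_s$. This proves (b).
\end{proof}

\begin{proposition}\label{prop:field}
Let $\Lambda_1=\|\sQ_{1,s}(H^0\beta_s)\|^2\ge0$. In a regular configuration at a time $u\le u_*$, we have on $\cG$
\[
\partial_uw=\Lambda Uz-\Lambda_1\E w+UE_1+E_2w^\perp+E_3,
\]
where $|E_1|+|E_2|\le C(\alpha^2+\gamma)$, $U^{\mathrm T}E_3=0$, and $|E_3|\le C(\alpha\gamma+d^{-1/2})$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:pop} it suffices to treat $\overline{H\nabla h}$. Put $\tilde f=f-g_0-\Pi f$, so that $Qf=p\,(g_0+\tilde f)$. Let $\chi(w)=P[\tilde f\,\sigma(w\cdot X)]$. For any $F(Y)\in L^2(P)$, Gaussian integration by parts gives
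\begin{equation}\label{eq:stein}
\nabla P[F\sigma_s(w\cdot X)]=U\,P[F\,Y\sigma_s'(w\cdot X)]+w^\perp P[F\,\sigma_s''(w\cdot X)].
\end{equation}
The function $\tilde f$ is orthogonal to affine functions, and $P[\tilde fYY^{\mathrm T}]=g_2I_q$. Integrate out $w^\perp\cdot X$, and then expand in $z\cdot Y$. This gives
\begin{equation}\label{eq:chi}
\chi=O(\alpha^2),\qquad\nabla\chi=U\big(g_2b_2z+O(\alpha^2)\big)+O(\alpha^2)\,w^\perp .
\end{equation}

\emph{Step 1: the leading response.} Try $r^0=g_0\kappa+p\tilde f$. Then $h[r^0]=g_0s\kappa\,b_0(|w|)+sp\chi$, so $H[r^0]=H^0+O(\alpha)$ on $\cG$. Lemma~\ref{lem:mix} gives $\|\cK r^0-sb_0H^0\|\le C\alpha$. By \eqref{eq:kappa}, $\|r^0+Q\cK r^0-Qf\|\le C\alpha$. Hence $\|r-r^0\|\le C\alpha$ by Lemma~\ref{lem:res}, and
\begin{equation}\label{eq:H}
H=H^0+O(\alpha)\quad\text{uniformly in $t$ and on $\cG$.}
\end{equation}

\emph{Step 2: the next order.} By \eqref{eq:H} we may apply Lemma~\ref{lem:mix}(b) to $\cK r$. Since $r=Q(f-\cK r)$,
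\[
r=\kappa_1(t)+p\tilde f-\pi(t)\,(\E w)\cdot X+r_1(t,Y)+r_2,\qquad\pi=\sQ_{1,s}(H^0\beta_s).
\]
Here $\kappa_1$ is bounded, $\|r_1\|\le C\alpha^2$, and $\|r_2\|\le C(\alpha\gamma+d^{-1/2})$. Therefore $h=s\kappa_1b_0(|w|)+\tilde h$, with
\[
\tilde h=sp\chi-\pi\beta_s(|w|)\,w\cdot\E w+h[r_1]+h[r_2].
\]
We have $|w\cdot\E w|\le\alpha^2+C\gamma$, so $\tilde h=O(\alpha^2+\gamma)$ in $L^2$ of time.

\emph{Step 3: the drift.} We split
\[
\overline{H\nabla h}=\overline{Hs\kappa_1}\;\nabla b_0(|w|)+\overline{H\nabla\tilde h}.
\]
Skew-adjointness gives $\overline{s\kappa_1\,\cI(s\kappa_1)}=0$. So $\overline{Hs\kappa_1}=\overline{s\kappa_1\,\cI\tilde h}$, and the first term is $O(\alpha^2+\gamma)\,w$. The four terms of $\tilde h$ contribute as follows.
\begin{itemize}
\item By \eqref{eq:chi} and \eqref{eq:H}, the first gives $\Lambda Uz+U\,O(\alpha^2)+O(\alpha^2)w^\perp$.
\item Since $\overline{H^0\beta_s\pi}=\Lambda_1$, the second gives $-(\Lambda_1+O(\alpha))\E w+O(\alpha^2+\gamma)w$. Here $|\E z|\le\alpha$ and $|\E w^\perp|\le C\gamma$.
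\item By \eqref{eq:stein}, the third gives $U\,O(\alpha^2)+O(\alpha^2)w^\perp$.
\item The fourth gives a vector of norm $O(\alpha\gamma+d^{-1/2})$.
\end{itemize}
All the errors have the stated form.
\end{proof}

Thus the components along $U$ grow exponentially, and the leading interaction between the neurons only damps their mean.

\begin{proposition}\label{prop:grow}
Put $\delta_*=\log^{-3}d$. At time $u_*$ the configuration is regular with $\alpha=4\log^{-2}d$ and $\gamma\le Cd^{-1/2}\log d$. Moreover, on $\cG$,
\[
z=\delta_*\big(U^{\mathrm T}\omega_0+O(1)\big).
\]
\end{proposition}
\begin{proof}
For a constant $K\ge1$ to be chosen, set
\[
\delta(u)=d^{-1/2}e^{\Lambda u},\qquad\alpha(u)=4\delta(u)\log d,\qquad\gamma(u)=K(1+u)d^{-1/2}.
\]
For large $d$ we have $\gamma\le\alpha\le1/10$ on $[0,u_*]$. The bounds on $z$, $\lambda$ and $e$ hold strictly at $u=0$. We show that they remain strict as long as they hold.

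Let $P_0$ be the projection orthogonal to $\hat w_0$, which does not depend on time. By Proposition~\ref{prop:field} and Lemma~\ref{lem:mix}(a) with $\psi=E_2$,
\[
\partial_u\E w^\perp=-\Lambda_1\E w^\perp+O(\alpha\gamma+d^{-1/2}),\qquad
\partial_u(e-P_0\E w^\perp)=O(\alpha\gamma+d^{-1/2}).
\]
Initially $e=0$, and $\E w=0$ by symmetry. Hence
\[
|e|\le Cu\,d^{-1/2}+C\gamma(u)\int_0^u\alpha,
\]
with $C$ independent of $K$. The integral is $O(\log^{-2}d)$. So $|e|<\gamma$ if $K>2C$ and $d$ is large. Fix such a $K$.

Next,
\[
\partial_u\E z=(\Lambda-\Lambda_1)\E z+O(\alpha^2+\gamma),\qquad
\partial_u(z-\E z)=\Lambda(z-\E z)+O(\alpha^2+\gamma),
\]
and $\partial_u\lambda=O(\alpha^2+\gamma)$. Since $\Lambda_1\ge0$,
\[
|z-e^{\Lambda u}z(0)|+|\lambda-\lambda(0)|\le C\int_0^ue^{\Lambda(u-\tilde u)}(\alpha^2+\gamma)\,\dd\tilde u\le C(\delta^2\log^2d+\delta)\le C\delta .
\]
Now $e^{\Lambda u}z(0)=\delta\,U^{\mathrm T}\omega_0$ and $|\lambda(0)-1|\le2d^{-1/2}\log d$. So $|z|$ and $|\lambda-1|$ are at most $\delta(2\log d+C)<\alpha$. The bounds therefore persist up to $u_*$, where $\delta=\delta_*$.
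\end{proof}

The overlaps have grown from $d^{-1/2}$ to $\log^{-3}d$ and have kept their spread. This is enough to represent the target with small coefficients.

\begin{proposition}\label{prop:approx}
For every $\eta>0$ there is $C_\eta$ such that, for large $d$, there are functions $\psi,\tilde\psi$ on $\cG$ and a vector $\ell$ for which, at time $u_*$,
\begin{gather*}
\big\|\E[\tilde\psi\,\sigma(w\cdot X)]-f\big\|\le\eta,\qquad\big\|\E[\psi\,\nu(w\cdot X)]+\ell\cdot X-f\big\|\le\eta,\\
\sup|\tilde\psi|+\sup|\psi|+|\ell|+\sqrt d\,|\E[\psi w]|\le(\log d)^{C_\eta}.
\end{gather*}
\end{proposition}
\begin{proof}
Constants in this proof may depend on $\eta$. With multi-indices $\mathbf j\in\mathbb N^q$,
\[
g(Y)=\sum_{\mathbf j}\hat g_{\mathbf j}\frac{\mathrm{He}_{\mathbf j}(Y)}{\mathbf j!},\qquad
P[\sigma(w\cdot X)\,|\,Y]=\sum_{\mathbf j}b_{|\mathbf j|}(|w|)\,z^{\mathbf j}\frac{\mathrm{He}_{\mathbf j}(Y)}{\mathbf j!}.
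\]
Choose $J\ge1$ so that the part of $g$ of degree above $J$ has norm at most $\eta/2$. The corresponding part of the second series has norm $O(|z|^{J+1})$, because conditioning on $Y$ multiplies the norm of the component of degree $j$ by $(|z|/|w|)^j$.

Let $\mathcal J$ be a set of degrees $j\le J$ with $b_j\ne0$. For a large constant $R$ and $|\mathbf j|\le J$, define
\[
v_{\mathbf j}=\Big(\frac z{R\delta_*}\Big)^{\mathbf j}\times
\begin{cases}b_{|\mathbf j|}(|w|)/b_{|\mathbf j|},&|\mathbf j|\in\mathcal J,\\ 1,&\text{otherwise}.\end{cases}
\]
For $|\mathbf i|\le J$, let $\mathcal B_{\mathbf i}$ be the subset of $\cG$ on which $|U^{\mathrm T}\omega_0-R\mathbf i|\le1$. These sets are disjoint, and their measures are bounded below independently of $d$. By Proposition~\ref{prop:grow}, $v_{\mathbf j}=\mathbf i^{\mathbf j}+O(1/R)+o(1)$ on $\mathcal B_{\mathbf i}$ as $d\to\infty$.

The matrix $(\mathbf i^{\mathbf j})$ is invertible, since a polynomial of degree at most $J$ is determined by its values at the points $\mathbf i\in\mathbb N^q$ with $|\mathbf i|\le J$. Fix $R$ large. We can then find $\psi$, constant on each $\mathcal B_{\mathbf i}$ and zero elsewhere, such that $\sup|\psi|\le C\delta_*^{-J}$ and, for $|\mathbf j|\le J$,
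\[
\E\big[\psi\,b_{|\mathbf j|}(|w|)z^{\mathbf j}\big]=\hat g_{\mathbf j}\quad\text{if }|\mathbf j|\in\mathcal J,\qquad
\E[\psi z^{\mathbf j}]=0\quad\text{otherwise}.
\]
On the support of $\psi$ we have $|z|\le C\delta_*$. So the degrees above $J$ contribute $O(\delta_*)$ to the conditional expectation of $\E[\psi\,\sigma(w\cdot X)]$ given $Y$. By Lemma~\ref{lem:mix}(a), the rest of this function has norm $O(\gamma\delta_*^{-J})$, and so does $\E[\psi w^\perp]$.

To obtain $\tilde\psi$, let $\mathcal J$ contain all degrees up to $J$ in case (A), and the even ones in case (B). In case (B), $b_1(\cdot)$ is constant and $b_j(\cdot)\equiv0$ for odd $j\ge3$, so the odd degrees up to $J$ vanish on both sides. To obtain $\psi$, remove the degree $1$ from $\mathcal J$. Then $\E[\psi z]=0$, and we choose $\ell$ in the range of $U$ to match the degree one.
\end{proof}

\subsection{Convergence of cyclic HRTA}\label{sub:main}

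\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:target} holds. Probabilities are over the sample and the initialization.
\begin{enumerate}
\item[(a)] Fix any nonconstant periodic schedule and any $\eta>0$. For all large $d$ and all $n\ge d^2\log d$, there is $s_0>0$ with the following property. Take $\tau_*$ from \eqref{eq:stop}, any $s_*\in(0,s_0]$, and $T_*=d^{1/8}/s_*^2$. Then the output $\phi$ of Algorithm~\ref{alg} satisfies
\[
\limsup_{m\to\infty}\Prob\big(\|\phi-f\|>\eta\big)\le\eta .
\]
\item[(b)] For every $K\ge1$ there is $c_K>0$ with the following property. Fix $\eta>0$. For all large $d$, all $d\le n\le d^K$, all $\zeta>0$ and all $M_m=o(m)$,
\[
\limsup_{m\to\infty}\Prob\Big(\inf_{s(\cdot)}\ \inf_{t\ge0}\|\phi_{s(t)}(\cdot;\theta(t))-f\|\le c_K\Big)\le\eta,
\]
where the first infimum is over all $\zeta$-admissible schedules with at most $M_m$ stages.
\end{enumerate}
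\end{theorem}
\begin{proof}
(b) By Theorem~\ref{thm:lazy}, all these networks are within $o_P(1)$ of $\cW$ in $L^2(P)$. The space $\cW$ does not depend on $U$, has a rotation invariant law, and has dimension at most $d^{K+1}$. Apply Lemma~\ref{lem:dim}.

(a) We may assume $\eta\le1$. Fix a sample satisfying \eqref{eq:conc}, and write $(a_k,\omega_k)=\Theta_{\tau_*}(\theta_k(0))$. Below, $o(1)$ denotes a quantity that tends to zero in probability as $m\to\infty$ and then $d\to\infty$, uniformly in $n$ and $s_*$ in the second limit.

\emph{Step 1: the state at time $t_*$.} By Theorem~\ref{thm:limit}, $\theta_k(t_*)=(a_k,\omega_k)+O_P(\epsilon)$ uniformly in $k$. The limiting neurons cancel in pairs. Hence
\[
\phi_s(x;\theta(t_*))=\ell_0\cdot x+sF^0(x),\qquad|\ell_0|\le R_m,\qquad|F^0(x)|\le R_m(1+|x|),
\]
where $R_m=O_P(1)$ does not depend on $s_*$. The sequence $R_m$ remains tight when the sample is random. Choose $s_0\le1/d$ such that $\limsup_m\Prob(s_0R_m>1/d)\le1/d$, and work on the event $s_0R_m\le1/d$.

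\emph{Step 2: linearization.} In the last stage the loss does not increase and $T_*$ is fixed, so each neuron moves by $O_P(\epsilon)$. Write $\theta=\theta(t_*)+\epsilon\vartheta/s_*$, with $\vartheta_k=(\vartheta_k^a,\vartheta_k^\omega)$, and put $\|\vartheta\|^2=\frac1m\sum_k|\vartheta_k|^2$. Whenever $\max_k|\vartheta_k|=O_P(1)$, Taylor's formula gives
\begin{equation}\label{eq:lin}
\phi_{s_*}(x;\theta)=\Big(\ell_0+\frac{L\vartheta}{s_*}\Big)\cdot x+s_*F^0(x)+\mathcal N\vartheta(x)+O_P(\epsilon)(1+|x|^2),
\end{equation}
where
\[
L\vartheta=\frac1m\sum_k(\vartheta_k^a\omega_k+a_k\vartheta_k^\omega),\qquad
\mathcal N\vartheta=\frac1m\sum_k\big(\vartheta_k^a\,\nu(\omega_k\cdot x)+a_k\nu'(\omega_k\cdot x)\,\vartheta_k^\omega\cdot x\big).
\]
The same approximation holds for derivatives in such directions. The neurons in $\cG$ contribute to $\mathcal N\vartheta$ a mixture of mass $C\|\vartheta\|$. By \eqref{eq:bad} and the law of large numbers, the others contribute at most $\|\vartheta\|/d$ in both $L^2(P)$ and $L^2(P_n)$, with probability tending to one.

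\emph{Step 3: a comparison point.} Take $\psi$ and $\ell$ from Proposition~\ref{prop:approx} with accuracy $\eta/2$, and extend $\psi$ by zero. Set
\[
\vartheta_k^*=\big(\psi(\theta_k(0))/\mu_0(\cG),\ a_kv\big),
\]
where $v\in\R^d$ is determined by $\ell_0+L\vartheta^*/s_*=\sqrt d\,\ell$. By the law of large numbers, $|v|\le C(1+\sqrt d\,|\E[\psi w]|)$ with probability tending to one. Thus $|v|$ and $\|\vartheta^*\|$ are bounded by a power of $\log d$. The term of $\mathcal N\vartheta^*$ containing $v$ has norm $O(|v|/\sqrt d)$. By \eqref{eq:conc} and \eqref{eq:lin}, the residual $r^*$ at the corresponding parameter $\theta^*$ satisfies $\|r^*\|_n\le\eta/2+o(1)$.

\emph{Step 4: training error.} Let $r$ now be the residual of the network. By Step 2,
\[
\frac{\dd}{\dd t}|\theta-\theta^*|^2=2\langle r,r^*-r\rangle_n+o_P(1)\le\|r^*\|_n^2-\|r\|_n^2+o_P(1).
\]
Integrate over the last stage, use that $\|r\|_n$ does not increase, and multiply by $s_*^2$. At the final time,
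\[
d^{1/8}\|r\|_n^2+\|\vartheta-\vartheta^*\|^2\le d^{1/8}\|r^*\|_n^2+\|\vartheta^*\|^2+o_P(1).
\]
Therefore $\|r\|_n\le\eta/2+o(1)$ and $\|\vartheta\|\le Cd^{1/16}$.

\emph{Step 5: test error.} By Step 2, $\phi-f=\ell_1\cdot X+F+o(1)$ in both norms, where $\ell_1\in\R^d$ and $F$ is a mixture of mass $Cd^{1/16}$. The training error is bounded, so \eqref{eq:conc} gives $|\ell_1|\le2\|\ell_1\cdot X\|_n\le Cd^{1/16}$. Applying \eqref{eq:conc} once more,
\[
\big|\,\|\ell_1\cdot X+F\|^2-\|\ell_1\cdot X+F\|_n^2\big|\le Cd^{1/8-1/2}.
\]
Hence $\|\phi-f\|\le\eta/2+o(1)$.
\end{proof}

The improvement can also be stated for the kernel itself. Let $\mathbf K_\tau$ be the integral operator on $L^2(P)$ of the NTK of the target activation $\sigma=\sigma_1$, when the neurons have law $\mu_\tau$. Then $e^{-t\mathbf K_\tau}f$ is the residual of kernel gradient flow at time $t$.

\begin{corollary}\label{cor:speed}
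In the setting of Theorem~\ref{thm:main}(a), for all $\eta>0$ and $K\ge1$ there are $C,c>0$ such that, with probability tending to one as $d\to\infty$,
\[
\|e^{-t\mathbf K_{\tau_*}}f\|\le\eta\quad\text{for }t\ge(\log d)^C,\qquad\text{whereas}\qquad
\|e^{-t\mathbf K_0}f\|\ge c\quad\text{for }t\le d^K .
\]
The constant $c$ does not depend on $\eta$.
\end{corollary}
\begin{proof}
Write $\mathbf K_{\tau_*}=\mathbf J\mathbf J^*$, where $\mathbf J$ is the tangent feature map. The function $\tilde\psi$ of Proposition~\ref{prop:approx} gives $\vartheta$ of polylogarithmic norm with $\|f-\mathbf J\vartheta\|\le\eta/2$. The first claim follows from $\|e^{-t\mathbf J\mathbf J^*}\mathbf J\|\le t^{-1/2}$.

The trace of $\mathbf K_0$ is bounded. So its eigenfunctions with eigenvalue at least $d^{-K}$ span a rotation invariant space of dimension $O(d^K)$. By Lemma~\ref{lem:dim}, the component of $f$ orthogonal to this space has norm bounded below. Up to time $d^K$ it shrinks by a factor of at most $e$.
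\end{proof}

The two parts of Algorithm~\ref{alg} have separate roles.
\begin{itemize}
\item The periodic stages change the kernel. Long training is not the cause, since Theorem~\ref{thm:main}(b) allows stages of any length.
\item The last stage multiplies the nonlinear part of the function fitted so far by the small factor $s_*$, so that the network fits the data again with its new features. The small parameter is not the cause either: $s_*$ does not depend on $m$, and Theorem~\ref{thm:main}(b) allows the same last stage.
\end{itemize}

\section{Examples for the Cyclic Homotopy Relaxation Training Algorithm}\label{sec:ex}

\subsection{Activation functions}
The softplus $\sigma(t)=\varsigma\log(1+e^{t/\varsigma})$ lies within $\varsigma\log2$ of ReLU, for any $\varsigma>0$. Both it and GELU satisfy Assumption~\ref{as:basic}(i), $\sigma(t)-\sigma(-t)=t$ and $b_0>0$. The Fourier transforms of their second derivatives are $\pi\varsigma k/\sinh(\pi\varsigma k)$ and $(1+k^2)e^{-k^2/2}$, which are positive. Hence
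\[
(-1)^jb_{2j+2}=\frac1{2\pi}\int k^{2j}\,\widehat{\sigma''}(k)\,e^{-k^2/2}\,\dd k>0\qquad(j\ge0).
\]
So both activations fall under case (B), with $b_0b_2>0$. Case (A) holds for all but countably many translates of any $\sigma$ satisfying Assumption~\ref{as:basic}(i), because each $b_j$ is an analytic function of the translation that is not identically zero.

\subsection{Targets and schedules}
For softplus and GELU, the target $f=1-\cos(v\cdot X)$ with an unknown unit vector $v$ satisfies Assumption~\ref{as:target}. So does a sum of $q$ such terms along orthonormal directions.

Adding a constant to the labels changes $g_0$ but not $g_2$, so the sign condition can always be arranged when $g_2\ne0$. In case (A), Theorem~\ref{thm:main} therefore covers, after such a shift, every bounded single-index target with nonzero second Hermite coefficient.

The schedule may alternate between any two distinct values in $(0,2]$, with any fixed stage lengths. This includes the pairs $(1/2,1)$ and $(1,3/2)$ used in the experiments of \cite{ych}.

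\section{Conclusion}

For smooth activations, homotopy relaxation training at infinite width is a kernel method as long as it uses $o(m)$ stages. When a cycle is repeated on the order of $m$ times, the neurons follow the transport equation \eqref{eq:limit}. On the targets considered here, this reduces the sample complexity from superpolynomial to at most $d^2\log d$, whatever the cycle.

Several questions remain. Our proofs do not cover exact ReLU, for which the term $\nabla^2h$ in \eqref{eq:V} is singular, or targets whose mean Hessian has distinct eigenvalues on the hidden subspace. The stopping time \eqref{eq:stop} depends on the target through the scalar $g_0g_2$, and we have not described the flow beyond it. A polynomial bound on the width would require a quantitative form of Lemma~\ref{lem:pos} along the flow, as well as sharper stability estimates.

\appendix

\section{Uniform Concentration}

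\begin{lemma}\label{lem:conc}
Under Assumption~\ref{as:target}, \eqref{eq:conc} holds with probability tending to one as $d\to\infty$, uniformly in $n\ge d^2\log d$.
\end{lemma}
\begin{proof}
Chevet's inequality \cite{vershynin} bounds the mean of the $\ell_2\to\ell_4$ norm of an $n\times d$ standard Gaussian matrix by $C(\sqrt d+n^{1/4})$. This norm is a $1$-Lipschitz function of the entries. Gaussian concentration and $n\ge d^2$ give the first bound.

By bilinearity, it suffices to prove the second bound for $F_1,F_2\in\mathcal F$. These functions are uniformly sub-Gaussian, so their products are uniformly sub-exponential. Bernstein's inequality \cite{vershynin} gives
\[
\Prob\big(|(P_n-P)[F_1F_2]|>Ad^{-1/2}\big)\le2e^{-cA^2n/d}\le2e^{-cA^2d\log d}\qquad(A\le\sqrt d).
\]
The parameters of the pair have a $d^{-3}$-net with $e^{Cd\log d}$ points. For a large constant $A$, a union bound controls the whole net. The product is Lipschitz in its parameters with constant $C(1+|X|)^3$. By Markov's inequality, $(P+P_n)(1+|X|)^3\le d^2$ with probability tending to one. So passing from the net to all parameters costs $O(1/d)$.
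\end{proof}

\section{A Dimension Lower Bound}

The following is a version of the standard dimension argument for linear methods; see \cite{hsu} and the references there.

\begin{lemma}\label{lem:dim}
Let $f$ be as in Assumption~\ref{as:target}. For every $K$ there is $c>0$ with the following property. If $\cW$ is a random subspace of $L^2(P)$ of dimension at most $d^K$ with a rotation invariant law, then $\Prob(\mathrm{dist}(f,\cW)\le c)\to0$ as $d\to\infty$, uniformly in $\cW$.
\end{lemma}
\begin{proof}
By invariance we may fix $\cW$ and take $U$ uniformly random. The function $g$ is bounded and not constant, so it is not a polynomial. Choose $j>2K$ such that its Hermite component $g^{(j)}$ of degree $j$ is nonzero, and put $F_U=g^{(j)}(U^{\mathrm T}X)/\|g^{(j)}\|$.

For an independent copy $\tilde U$, we have $|P[F_UF_{\tilde U}]|\le\|U^{\mathrm T}\tilde U\|^j$ and $\mathbb E\|U^{\mathrm T}\tilde U\|^{2j}\le Cd^{-j}$. Thus the operator $\mathbb E[F_U\otimes F_U]$ has Hilbert--Schmidt norm at most $Cd^{-j/2}$.

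Let $\cW_j$ be the image of $\cW$ under the projection onto Hermite degree $j$. The expected squared norm of the projection of $F_U$ onto $\cW_j$ is at most $Cd^{K-j/2}$, which tends to zero. Since $\mathrm{dist}(f,\cW)\ge\|g^{(j)}\|\,\mathrm{dist}(F_U,\cW_j)$, we may take $c=\|g^{(j)}\|/2$.
\end{proof}

\end{document}
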